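# One symbol of memory makes Bayesian compressed sensing universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized maximum a posteriori (Q-MAP) estimation recovers $X^n$ from $Y^m=AX^n$ using a cost that is linear in the empirical distribution of $(k+1)$-tuples. Its known guarantees take the weights of this cost from the source. We ask whether the weights need to depend on the source at all, and show that the answer is decided by whether $k=0$ or $k\ge1$. There is a single first-order Markov chain, with pair distribution as close to uniform as desired, whose Q-MAP estimator recovers every bounded stationary ergodic source at every sampling rate above its lower information dimension rate. It follows that Lagrangian minimum entropy pursuit is already universal with $k=1$, and that a fixed smoothing of the weights removes any loss in rate caused by a wrong source model. In contrast, with $k=0$ and a sampling rate below $1/2$, every choice of weights fails on almost every constant signal. The value $1/2$ is sharp.

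## I. Introduction

Suppose that a stationary process produces $X^n$, and that a decoder sees only $Y^m=AX^n$, where $A$ is an $m\times n$ Gaussian matrix and $m<n$. A general way to estimate $X^n$ is to minimize

$$F(u)=c(u)+\frac{\lambda}{n^2}\|Au-Y^m\|^2 \tag{1}$$

over quantized vectors $u$. Two choices of the cost $c$ have been analyzed for sources with memory.

i) Lagrangian minimum entropy pursuit (L-MEP) uses the conditional empirical entropy of order $k$ [2], [4]. If $k$ grows with $n$, it recovers every $\Psi^*$-mixing source at rates above its upper information dimension $\bar d_o$, without knowing the source [2].

ii) Q-MAP uses a sum of weights attached to $(k+1)$-tuples. With weights computed from the source distribution, it succeeds at rates above the $k$-th order information dimension $\bar d_k$, under mixing and regularity assumptions [3].

Jalali [1] connected the two by linearizing the empirical entropy. She gave three ways to choose the weights, based on the output of L-MEP, on the input signal, and on the source distribution. She also bounded the additional rate needed when the weights are inaccurate. All three choices depend on the source, so universality appears to be lost in the linearization. Lossless compression suggests the same, since no fixed Markov chain gives a universal code.

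We show that universality survives linearization when $k\ge1$. One fixed first-order Markov prior makes Q-MAP universal, even for sources whose structure is invisible in pairs of consecutive samples. When $k=0$, linearization does lose universality, and it does so already on constant signals.

The positive result improves the guarantees of [1]–[3] in several ways: the order is one, the weights are fixed, ergodicity replaces mixing, and the rate is the lower information dimension rate $\underline d\le\bar d_o$. Recovery at the upper information dimension rate was known for decoders designed for the source [6], [7]. Gutman and Śpiewak [8] proved a converse for regular $\Psi^*$-mixing sources, and left open whether the universal guarantee of [2] extends to ergodic sources. That extension is a by-product here. The negative result allows arbitrary nonconvex weights that vary with $n$. The closest earlier barriers we know of concern convex penalties [9].

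The analyses in [1]–[3] compare the minimizer of (1) with the quantized signal. We compare it with a different vector, whose coordinates have three groups of binary digits. The leading digits approximate the signal, the middle digits are chosen to fit the measurements, and the last digits store the state of a source model. A first-order cost can read this state and check that it is updated correctly.

Section II fixes the setting. Section III presents the universal prior and its consequences, and Section IV treats memoryless weights. The proofs are collected in Section V, and Section VI concludes.

## II. Background

### A. Notation

We write $\log$ for the base-2 logarithm, $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf 1$ for the all-ones vector. Let $[x]_b=2^{-b}\lfloor 2^bx\rfloor$, applied coordinatewise to vectors, and let $\mathcal X_b=\{[x]_b:x\in[0,1)\}$. The symbol $|\cdot|$ denotes the size of a finite set or the Lebesgue measure of a Borel set. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

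### B. Information dimension

Throughout, a source $\mathbf X$ is a stationary process with values in a compact subinterval of $(0,1)$. After rescaling, this says that the decoder searches an interval slightly larger than the range of the source.

Let $\bar H_j=\lim_K H([X_{K+1}]_j\mid[X^K]_j)$ be the entropy rate of the $j$-bit quantized source. The lower information dimension rate [7] and the $k$-th order upper information dimension [2] are

$$\underline d(\mathbf X)=\liminf_{j\to\infty}\frac{\bar H_j}{j},\qquad \bar d_k(\mathbf X)=\limsup_{j\to\infty}\frac{H([X_{k+1}]_j\mid[X^k]_j)}{j}.$$

With $\bar d_o=\lim_k\bar d_k$, we have $\underline d\le\bar d_o\le\bar d_k$.

### C. L-MEP and Q-MAP

The entries of $A$ are i.i.d. $\mathcal N(0,1)$ and independent of the source, and $R_n=m/n\to R\in(0,1)$. As in [1], fix $r>1$ and set $b=\lfloor r\log\log n\rfloor$ and $\lambda=(\log n)^{2r}$. Then $4^b\le\lambda<4^{b+1}$ and $2^b=n^{o(1)}$.

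Both estimators minimize (1) over $\mathcal X_b^n$. L-MEP uses $c(u)=\hat H_k(u)=H(U_{k+1}\mid U^k)$, where $U^{k+1}$ is a uniformly chosen window $u_{i-k}^i$, $k<i\le n$. Its linearization uses

$$c_w(u)=\frac1{n-k}\sum_{i=k+1}^n w(u_{i-k}^i)$$

with nonnegative weights $w$. Q-MAP with prior $\mathbf Z$ is the case

$$w(a^{k+1})=-\log\mathrm P\big([Z_{k+1}]_b=a_{k+1}\mid[Z^k]_b=a^k\big).$$

Let $\mathrm{err}_n$ be the largest value of $\|u-X^n\|/\sqrt n$ among the minimizers. The estimator *recovers* $\mathbf X$ if $\mathrm{err}_n\to0$ in probability.

### D. Probabilistic tools

A variable $W$ is $\kappa$-subgaussian if $\mathrm E e^{tW}\le e^{\kappa^2t^2/2}$ for all real $t$. Such a variable is centered and satisfies $\mathrm E e^{tW^2/2}\le(1-t\kappa^2)^{-1/2}$ for $0\le t<\kappa^{-2}$. The parameters add under sums, even of dependent variables.

For $B\ge1$, let $\mathcal N_B$ be the standard normal law conditioned on $[-B,B]$. It is $1$-subgaussian and has density at most $1$.

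We use the following standard facts, in which $G$ is a standard normal vector in $\mathbb R^n$.

- **(F1)** [19] W.h.p. $\|A\|\le2\sqrt n$. For fixed $x\ne0$ and $0<t<1$, $\mathrm P(\|Ax\|\le t\sqrt m\|x\|)\le(t\sqrt e)^m$. If $f$ is $L$-Lipschitz in the Frobenius norm, then $\mathrm P(|f(A)-\mathrm Ef(A)|\ge t)\le2e^{-t^2/(2L^2)}$.
- **(F2)** [15] For a closed subset $\mathcal S$ of the unit sphere, $\mathrm E\min_{z\in\mathcal S}\|Az\|\ge\sqrt{m-1}-\mathrm E\max_{z\in\mathcal S}\langle G,z\rangle$.
- **(F3)** [16, Theorem I] If closed convex cones $\mathcal K_n\subset\mathbb R^n$ satisfy $\liminf_n n^{-1}\mathrm E\big(\max_{z\in\mathcal K_n,\|z\|\le1}\langle G,z\rangle\big)^2>R$, then w.h.p. $\mathcal K_n\cap\ker A\ne\{0\}$.
- **(F4)** Independent nonnegative variables $W_i$ satisfy $\mathrm P(\sum W_i\le\sum\mathrm EW_i-t)\le\exp(-t^2/(2\sum\mathrm EW_i^2))$. This is the Chernoff bound with $e^{-y}\le1-y+y^2/2$.

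## III. From Q-MAP to universal recovery

The weights considered in [1] all carry information about the source. This leads to our first question.

**Question 1.** Can Q-MAP be universal with one fixed prior and one fixed order $k$?

It can, and $k=1$ suffices.

**Theorem 1.** *For every $\alpha\in(0,1)$ there is a stationary, uniformly ergodic, first-order Markov chain $\mathbf Z$ on $[0,1)$ with the following properties.*

*(a) The law of $(Z_1,Z_2)$ is within total variation distance $2\alpha$ of the uniform law on $[0,1)^2$.*

*(b) For each $R\in(0,1)$ there is a constant $C=C(R)$ such that, for every $j$ and every ergodic source with values in $[2^{-j},1-2^{-j})$, Q-MAP with prior $\mathbf Z$ and $k=1$ satisfies w.h.p.*

$$\mathrm{err}_n\le C\,2^{\bar H_j/R-j}.\tag{2}$$

*In particular, it recovers every ergodic source with $\underline d(\mathbf X)<R$.*

Section V-B contains the proof. The chain does not depend on $n$, $b$, $R$ or the source.

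**Remark 1.** Consider a $\Psi^*$-mixing source whose finite-dimensional laws have local dimensions almost everywhere. By [8, Theorem 1.3], no decoder recovers it at a rate below $\bar d_o$. For all these sources, the fixed prior therefore attains the best rate available to a decoder that knows the distribution.

**Remark 2.** The true prior can be much less informative than $\mathbf Z$. Let $X_i=X_{i-2}$ with probability $1-p$, and otherwise let $X_i$ be a fresh uniform sample from $[1/4,3/4)$. Consecutive samples are independent, so $\bar d_1=1$ and the true first-order weights are constant on their support. Since $\bar H_j\le1+pj$, Theorem 1 gives recovery with first-order weights at every $R>p$.

Write $w^\star$ for the weights of $\mathbf Z$. The next theorem transfers their performance to other costs.

**Theorem 2.** *Let $k=k_n\ge1$ be $o(\log n/\log\log n)$, with constant $k$ allowed. Part (b) of Theorem 1 also holds for:*

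*(a) L-MEP of order $k$;*

*(b) the weights*

$$w(a^{k+1})=-\log\Big((1-\beta)\,q(a_{k+1}\mid a^k)+\beta\,2^{-w^\star(a_k,a_{k+1})}\Big),$$

*where $q=q_n$ is any transition kernel and $\beta\in(0,1)$ is fixed. In this case $C$ also depends on $\beta$.*

Section V-C contains the proof. Part (a) shows that L-MEP does not need a growing order, however long the memory of the source is.

Part (b) concerns model mismatch. In [1], a weight error of $\epsilon_wb$ is compensated by an additional rate of $3\epsilon_w$. After the smoothing above, which raises no weight by more than $\log\frac1{1-\beta}$, no additional rate is needed for any $q$.

## IV. Memoryless weights

The prior of Theorem 1 uses its memory to pass a state from each coordinate to the next. One might expect this to be unnecessary when the source has no memory.

**Question 2.** Can source-independent weights with $k=0$ be universal for i.i.d. sources?

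The simplest such sources are the constants $X_i\equiv\theta$. They have information dimension zero, one measurement determines them, and L-MEP with $k=0$ recovers them at every positive rate (see Section V-C). Linear costs need half as many measurements as there are unknowns.

**Theorem 3.** *Let $k=0$.*

*(a) Let $R<1/2$, and let $w=w_n:\mathcal X_b\to[0,\infty]$ be any deterministic weights that are not identically infinite. For Lebesgue-almost every $\theta\in(0,1)$, the source $X_i\equiv\theta$ is not recovered. This holds for every choice of $\lambda_n>0$ and every rule for breaking ties.*

*(b) If $R>1/2$, the weights $w(a)=2^{b(a+1/2)}$ recover every constant source.*

Section V-D contains the proof. Part (b) adapts the known threshold for orthants and $\ell_\infty$ minimization [13], [14]. The new assertion is (a): no separable penalty, however irregular, improves on that threshold.

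## V. Proofs

### A. Two lemmas

The first lemma is a Kraft-inequality argument of the kind used for minimum complexity estimators [5], [10].

**Lemma 1.** *Fix $x\in\mathbb R^n$ and $\epsilon>0$, and let $Y^m=Ax$. Suppose that $\sum_{u\in\mathcal X_b^n}2^{-nc(u)}\le2^n$. With probability at least $1-2^{-n}$, every $u$ with $\|u-x\|\ge\epsilon\sqrt n$ satisfies*

$$F(u)\ge R_n(b+\log\epsilon)-2.$$

*Proof.* For such $u$,

$$\mathrm E\,2^{-nF(u)}=2^{-nc(u)}\Big(1+\frac{2\lambda\ln2}{n}\|u-x\|^2\Big)^{-m/2}\le2^{-nc(u)}(2^b\epsilon)^{-m}.$$

Sum over $u$ and apply Markov's inequality. ∎

The second lemma finds a point close to $\ker A$ in any set that is sufficiently spread out. Its method, a second moment bound followed by concentration, is familiar from random discrepancy problems [11], [12]. We need a version that loses only a bounded number of bits per coordinate.

**Lemma 2.** *There is $B=B(R)\ge1$, and for each $s_1\in(0,1/2]$ there is $\kappa=\kappa(R,s_1)\in(0,1)$, with the following property. Let $(g_i,\xi_i)$, $i\le n$, be independent pairs, independent of $A$, such that $g_i\sim\mathcal N_B$ and $\xi_i-g_i$ is $\kappa$-subgaussian. Let $n^{-1/10}\le\delta\le s_1$. Let $\mathcal G\subset\mathbb R^n$ be a finite set such that $\mathrm P(\xi\in\mathcal G)\ge n^{-2}$ and*

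$$\mathrm P(\xi\in\mathcal G\cap\mathcal Q)\le2^{-5n}s^m\tag{3}$$

*for every half-open axis-parallel cube $\mathcal Q$ of side $s\in[\delta,s_1]$. Then w.h.p., uniformly in these choices, some $y\in\mathcal G$ satisfies $\|Ay\|\le3\delta n$.*

*Proof.* Put $s_0=\sqrt{(1+R)/2}$ and choose $\omega>1$ with $\omega^2s_0^{1-R}<1$. Take $B$ so large that $[-B,B]$ has normal probability at least $1/\omega$, and the standard deviation $\nu$ of $\mathcal N_B$ satisfies $\nu\ge3/4$ and $\nu^2s_0^2>R$. Choose $\kappa\le1/15$ with

$$8\kappa\le(\omega-1)s_1,\qquad R(1+\kappa)^2<s_0^2(\nu-3\kappa)^2.\tag{4}$$

Let $\mathcal E$ be the event that

$$\xi\in\mathcal G,\qquad\|\xi-g\|\le2\kappa\sqrt n,\qquad\big|\|g\|-\nu\sqrt n\big|\le\kappa\sqrt n.$$

The last two conditions fail with exponentially small probability, so $\mathrm P(\mathcal E)\ge n^{-2}/2$ for large $n$. On $\mathcal E$ we have $(\nu-3\kappa)\sqrt n\le\|\xi\|\le1.2\sqrt n$ and $\|g\|\ge\sqrt n/2$.

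Fix a unit vector $f$, and let $S$ be the sine of the angle between $\xi$ and $f$. We claim that for large $n$, uniformly in $f$,

$$\mathrm E\big[1_{\mathcal E}\max(S,\delta)^{-m}\big]\le n^2.\tag{5}$$

First let $\delta\le s\le s_1$. On $\mathcal E\cap\{S\le s\}$, the vector $\xi$ lies in one of at most $2/s$ fixed balls of radius $3s\sqrt n$ centered on the line $\mathbb Rf$. By a volume comparison, each ball meets at most $(4\sqrt{2\pi e})^n\le2^{5n}$ cubes of a grid of side $s$. Hence (3) gives

$$\mathrm P(\mathcal E,\ S\le s)\le2\delta^{-1}s^m.\tag{6}$$

Next let $s_1\le s\le s_0$. On $\mathcal E\cap\{S\le s\}$, the sine of the angle between $g$ and $f$ is at most $s+8\kappa\le\omega s$. For a standard normal vector the squared sine has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, so the sine is at most $t$ with probability at most $t^{n-1}$. The density of $g$ is at most $\omega^n$ times the normal density. Therefore

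$$\mathrm P(\mathcal E,\ S\le s)\le\omega^n(\omega s)^{n-1}\le s^m\omega^{2n}s_0^{n-1-m}\le s^m$$

for large $n$. So (6) holds on all of $[\delta,s_0]$. Integration by parts bounds the contribution of $\{S\le s_0\}$ to (5) by $2\delta^{-1}(1+m\ln(1/\delta))=o(n^2)$.

Finally, on $\mathcal E\cap\{S>s_0\}$,

$$S^{-m}\le\exp\Big(\frac{m(1-S^2)}{2s_0^2}\Big)\le\exp\Big(\frac{R_n\langle\xi,f\rangle^2}{2s_0^2(\nu-3\kappa)^2}\Big).$$

Since $\langle\xi,f\rangle$ is $(1+\kappa)$-subgaussian, (4) shows that the right side has bounded expectation. This proves (5).

Now set $\phi(y)=\exp(-\|Ay\|^2/(2\delta^2\|y\|^2))$, whose mean over $A$ is $\phi_0=(1+\delta^{-2})^{-m/2}$. Define

$$\Phi(A)=\mathrm E_{g,\xi}\Big[1_{\mathcal E}\,\phi(\xi)\,1\{\|A\xi\|^2\le2m\delta^2\|\xi\|^2\}\Big].$$

Under the law of $A$ tilted by $\phi(y)$, the coordinates of $Ay/\|y\|$ are centered with variance below $\delta^2$. Markov's inequality gives $\mathrm E\Phi\ge\phi_0\mathrm P(\mathcal E)/2$. If the angle between $y$ and $y'$ has sine $S$, a two-dimensional Gaussian integral gives

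$$\mathrm E\,\phi(y)\phi(y')=\phi_0^2\Big(1-\frac{1-S^2}{(1+\delta^2)^2}\Big)^{-m/2}\le\phi_0^2\max(S,\delta)^{-m},$$

where we used $\delta\le1/2$. By (5), $\mathrm E\Phi^2\le\phi_0^2n^2$. Hence $\mathrm P(\Phi>0)\ge n^{-6}/16$.

Let $\psi(A)=\min\{\|Ay\|:y\in\mathcal G,\ \|y\|\le1.2\sqrt n\}$. If $\Phi>0$, then $\psi\le2\delta n$. By (F1),

$$\mathrm P(|\psi-\mathrm E\psi|\ge\delta n/2)\le2\exp(-n^{4/5}/12)=o(n^{-6}).$$

It follows that $\mathrm E\psi\le2.5\,\delta n$, and then that $\psi\le3\delta n$ w.h.p. ∎

### B. Proof of Theorem 1

*Step 1: the hidden states.* We start from two standard devices: mixing over rational Markov models, and treating a context as a state.

A *model* consists of integers $j,K\ge1$ and a kernel $p(\cdot\mid\cdot)$ from $\mathcal X_j^K$ to $\mathcal X_j$ with positive rational entries. A *state* $\sigma$ is a model together with a word in $\mathcal X_j^K$. Write $j(\sigma)$ for its resolution and $v(\sigma)$ for the last letter of its word. Let $P$ be the kernel on states that keeps the model, appends a letter drawn from $p$, and drops the oldest letter.

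Give the states distinct numbers $N(\sigma)\ge1$. Each model defines a finite irreducible chain. Mixing their stationary laws with rapidly decreasing positive coefficients gives a $P$-stationary law $\pi>0$ with

$$\Gamma=\sum_\sigma\pi(\sigma)\,2^{j(\sigma)+N(\sigma)}<\infty.$$

*Step 2: the chain.* For $t\ge1$ and $j=j(\sigma)$, define

$$\Lambda(\sigma,t)=2^{-j-t}\big(\mathbb Z+\tfrac12+2^{-1-N(\sigma)}\big),$$

$$\mathcal A(\sigma,t)=\Lambda(\sigma,t)\cap\big[v(\sigma)-2^{-j},\,v(\sigma)+2^{1-j}\big)\cap[0,1).$$

Then $2^t\le|\mathcal A(\sigma,t)|\le3\cdot2^t$. In the terminating binary expansion of a point of $\mathcal A(\sigma,t)$, the last two ones occupy positions $j+t+1$ and $j+t+1+N(\sigma)$. The point therefore determines $\sigma$ and $t$, so these sets are disjoint.

Let $\mu_0$ give each point of $\mathcal A(\sigma,t)$ the mass $\pi(\sigma)/(t(t+1)|\mathcal A(\sigma,t)|)$, and set $\mu=\alpha\mu_0+(1-\alpha)\mathrm{Unif}[0,1)$.

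Define a kernel $Q_0$ as follows. From a point of $\mathcal A(\sigma,t)$, draw $\sigma'\sim P(\sigma,\cdot)$ and move to a uniform point of $\mathcal A(\sigma',t)$. From any other point, move to a uniform point of $[0,1)$. This kernel preserves $\mu$.

Let $\mathbf Z$ be the stationary chain that, at each step, uses $Q_0$ with probability $1/2$ and otherwise resamples from $\mu$. The resampling makes it uniformly ergodic. Its pair law dominates $(1-\alpha)^2$ times the uniform law, which proves (a).

*Step 3: the weights.* A point of $\mathcal A(\sigma,t)$ lies outside $\mathcal X_b$ only if $j(\sigma)+t+N(\sigma)\ge b$. In that case a cell $[a,a+2^{-b})$, $a\in\mathcal X_b$, contains at most $2^{j(\sigma)+t+N(\sigma)-b}$ points of $\mathcal A(\sigma,t)$. Summing their masses gives

$$\mathrm P([Z_1]_b=a)\le\mu(\{a\})+(1+\Gamma)2^{-b}.\tag{7}$$

Fix a model, and let $t=t_n$ satisfy $t/b\to R<1$. For large $n$, all the sets $\mathcal A(\sigma,t)$ of this model lie in $\mathcal X_b$. Their points have mass at least a constant times $t^{-2}2^{-t}$, which eventually exceeds $(1+\Gamma)2^{-b}$. By (7), each such point $a$ satisfies $\mathrm P(Z_1=a\mid[Z_1]_b=a)\ge1/2$.

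Consequently, for states $\sigma,\sigma'$ of this model and points $a\in\mathcal A(\sigma,t)$, $a'\in\mathcal A(\sigma',t)$,

$$w^\star(a,a')\le-\log\frac{P(\sigma,\sigma')}{2\cdot2\cdot3\cdot2^t}\le t+4-\log P(\sigma,\sigma').\tag{8}$$

*Step 4: a vector of small cost.* Let $j$ and the source be as in (b). Choose a model of resolution $j$ with

$$\mathrm E\big[-\log p([X_{K+1}]_j\mid[X^K]_j)\big]\le\bar H_j+1.$$

Let $\sigma_i$ be its state with word $[X_{i-K+1}^i]_j$, padded with zeros when $i<K$. By the ergodic theorem, w.h.p.

$$-\frac1{n-1}\sum_{i<n}\log P(\sigma_i,\sigma_{i+1})\le\bar H_j+2.\tag{9}$$

Condition on a realization $X^n=x$ satisfying (9). With $B$ from Lemma 2, set

$$\eta=\frac{2^{-j}}{B+1},\qquad\delta=\frac{2^{-b}}\eta,\qquad t=\lceil R_n(b-j)+\log(B+1)\rceil+6,\qquad\Delta=(B+1)2^{-t}.$$

Draw independent $g_i\sim\mathcal N_B$. Round each $x_i+\eta g_i$, independently and without bias, to one of its two neighbors in $\Lambda(\sigma_i,t)$. Call the result $U_i$, and put $\xi_i=(U_i-x_i)/\eta$.

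For large $n$ we have $|U_i-x_i|\le2^{-j}$, so $U_i\in\mathcal A(\sigma_i,t)$. The variable $\xi_i-g_i$ is centered and bounded by $\Delta\to0$, so it is $\Delta$-subgaussian.

The values of $\xi_i$ have spacing $\Delta$, and each has probability at most $\Delta$. A cube of side $s$ thus has probability at most $(2\max(s,\Delta))^n$. Take $s_1=2^{-7/(1-R)}$. For large $n$ and $\delta\le s\le s_1$, both $s$ and $\Delta$ are at most $2^{-6}s^{R_n}$. Hence (3) holds with $\mathcal G$ the support of $\xi$.

Lemma 2 now gives, w.h.p., a vector $u\in\prod_i\mathcal A(\sigma_i,t)$ with $\|A(u-x)\|\le3\cdot2^{-b}n$. Its measurement term in (1) is at most $36$. By (8) and (9),

$$F(u)\le R_n(b-j)+\bar H_j+C_1,\qquad C_1=49+\log(B+1).\tag{10}$$

*Step 5: comparison.* Since $2^{-w^\star}$ is a transition matrix,

$$\sum_u2^{-nc_{w^\star}(u)}\le\sum_u2^{-(n-1)c_{w^\star}(u)}=2^b.$$

Apply Lemma 1 with $\epsilon$ defined by $R(j+\log\epsilon)=\bar H_j+C_1+3$. For large $n$ its lower bound exceeds the right side of (10). So w.h.p. $\mathrm{err}_n\le\epsilon$, which is (2) with $C=2^{(C_1+3)/R}$.

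Every source has values in $[2^{-j},1-2^{-j})$ for all large $j$. If $\underline d<R$, then $\liminf_j(\bar H_j/R-j)=-\infty$, and recovery follows. ∎

### C. Proof of Theorem 2

Both costs satisfy

$$c(u)\le\frac{n-1}{n-k}\,c_{w^\star}(u)+\log\frac1\beta,$$

where $\beta=1$ in case (a). In case (b) this follows from the definition. In case (a) it holds because conditional entropy is at most the cross entropy with respect to any kernel. Since $kb/n\to0$, the vector from Step 4 satisfies (10) with $C_1$ increased by $1+\log(1/\beta)$.

It remains to check the hypothesis of Lemma 1. In case (b), $\sum_u2^{-(n-k)c(u)}=2^{kb}$. In case (a), a vector with window distribution $\tau$ satisfies

$$2^{-(n-k)\hat H_k(u)}=\prod_{i>k}\tau(u_i\mid u_{i-k}^{i-1}).$$

The vectors with a given $\tau$ therefore contribute at most $2^{kb}$ to the sum. There are at most $(n+1)^{2^{b(k+1)}}=2^{o(n)}$ window distributions. So Step 5 applies in both cases. ∎

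The last count is also valid for $k=0$. For a constant source, L-MEP has $F([\theta]_b\mathbf 1)\le16$ w.h.p. Lemma 1 then gives the recovery claimed in Section IV.

### D. Proof of Theorem 3

**Part (a).** Fix an interval $\mathcal J\subset(0,1)$. We find $\gamma=\gamma(R)>0$ and $\epsilon=\epsilon(R,\mathcal J)>0$ with the following property. For all large $n$ there is a Borel set $\Theta_n\subset\mathcal J$ with $|\Theta_n|\ge\gamma|\mathcal J|$ such that, uniformly for $\theta\in\Theta_n$, w.h.p. every minimizer has error greater than $\epsilon$.

This suffices. The set $\limsup_n\Theta_n$ has measure at least $\gamma|\mathcal J|$ and consists of constants that are not recovered. Since $\gamma$ does not depend on $\mathcal J$, the union of these sets over rational intervals has full measure, by the Lebesgue density theorem.

The plan is to choose a $\theta$ whose accurate reconstructions are expensive, and to beat them by mixing the reconstructions of cheaper constants. The auxiliary constants are chosen in the order $c_0,B,s_1,\kappa,\gamma,\epsilon$.

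*Step 1: the cost of an accurate reconstruction.* A *type* $\tau$ is the empirical distribution of a vector in $\mathcal X_b^n$. For $U\sim\tau$ and integers $j\ge0$, put

$$H_j(\tau)=H([U]_j),\qquad D_j(\tau,\theta)=\big(\mathrm E([U]_j-\theta)^2\big)^{1/2},$$

$$\rho(\tau,\theta)=\sup_{j\ge0}\Big\{\tfrac12\sqrt{R_n}\,D_j(\tau,\theta)\,2^{-H_j(\tau)/R_n}-2^{1-j}\Big\}.\tag{11}$$

Letting $j\to\infty$ for the lower bound, and using $D_j\le D_b+2^{-j}$ for the upper bound, we get

$$\tfrac12\sqrt{R_n}\,2^{-b/R_n}D_b\le\rho\le D_b.\tag{12}$$

There are $2^{o(n)}$ types, and at most $2^{nH_b(\tau)}$ vectors have type $\tau$. Apply (F1) with $t=\frac122^{-H_b(\tau)/R_n}$ and take a union bound. W.h.p., every $u\in\mathcal X_b^n$, with $\tau$ its type, satisfies

$$\|A(u-\theta\mathbf 1)\|\ge\tfrac n2\sqrt{R_n}\,D_b(\tau,\theta)\,2^{-H_b(\tau)/R_n}.$$

Apply this inequality to $[u]_j$ and use $\|A(u-[u]_j)\|\le2^{1-j}n$. It follows that w.h.p. $\|A(u-\theta\mathbf 1)\|\ge n\rho(\tau,\theta)$ for all $u$. Hence w.h.p. every vector with error at most $\epsilon$ satisfies

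$$F(u)\ge V(\theta):=\min_{\tau:\,D_b(\tau,\theta)\le\epsilon}\big\{\mathrm E_\tau w+\lambda\rho(\tau,\theta)^2\big\}.\tag{13}$$

Let $\tau_\theta$ be the first minimizing type in a fixed ordering, and let $\rho_\theta=\rho(\tau_\theta,\theta)$. Choose a quantile $V^*\in[0,\infty]$ with

$$|\{\theta\in\mathcal J:V(\theta)>V^*\}|\le\gamma|\mathcal J|\le|\{\theta\in\mathcal J:V(\theta)\ge V^*\}|,$$

and let $\Theta_n$ be the set on the right. Fix $\theta\in\Theta_n$. By (13), it is enough to find w.h.p. a vector with $F(u)<V^*$.

This is immediate if $V^*=\infty$, so assume $V^*<\infty$. Define

$$\mathcal L=\{\zeta\in\mathcal J:V(\zeta)\le V^*,\ \mathrm{dist}(\zeta,\mathcal X_b)\ge4^{-b}\}.$$

For large $n$, $|\mathcal J\setminus\mathcal L|\le2\gamma|\mathcal J|$. By (12), $n^{-o(1)}\le\rho_\zeta\le\epsilon$ uniformly on $\mathcal L$.

*Step 2: moving away from the ends of $\mathcal J$.* Consider the cone generated by $[c_0,1]^n$. It contains the vector obtained by clipping each coordinate of $G$ to $[\sqrt{c_0},1/\sqrt{c_0}]$. Testing with this vector and using the law of large numbers bounds the limit in (F3) from below by a quantity that tends to $1/2$ as $c_0\to0$. Since $R<1/2$, there is $c_0=c_0(R)>0$ such that w.h.p. $\ker A$ meets $[c_0,1]^n$.

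We approximate a point of this intersection while revealing little of $A$. Run $T=\lceil\sqrt n\rceil$ steps of projected gradient descent for $\|Az\|^2$ on $[c_0,1]^n$, starting from $\mathbf 1$ with step size $1/(8n)$. For a convex objective with $L$-Lipschitz gradient and step $1/L$, the objective gap is at most $L\,\mathrm{diam}^2/(2T)$ [17, Theorem 3.1]. The output $z$ therefore satisfies $\|Az\|\le2n^{3/4}$ w.h.p.

Put $v=\theta\mathbf 1\pm|\mathcal J|z/4$, with the plus sign if $\theta$ is in the left half of $\mathcal J$ and the minus sign otherwise. Every $v_i$ lies in $\mathcal J$, at distance at least $c_0|\mathcal J|/4$ from its ends. Also, w.h.p. $\|A(v-\theta\mathbf 1)\|\le n^{3/4}$.

The algorithm uses $T$ adaptively chosen products with $A$ and $T$ with $A^{\mathsf T}$. Let $\mathcal F$ be the $\sigma$-field they generate. Let $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the vectors multiplied by $A^{\mathsf T}$ and by $A$, respectively. Conditioning on the products one at a time, as in Bolthausen's technique (see [18]), gives

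$$A=A_0+\Pi_1\tilde A\Pi_2.$$

Here $A_0=A-\Pi_1A\Pi_2$ is $\mathcal F$-measurable with rank at most $2T$, and $\tilde A$ is a standard Gaussian matrix independent of $\mathcal F$.

Let $\Pi$ project onto the sum of $\ker\Pi_2$ and the row space of $A_0$. Its rank is at most $3T$, and w.h.p.

$$\|Ay\|\le\|\tilde Ay\|+6\sqrt n\,\|\Pi y\|\quad\text{for all }y.\tag{14}$$

The rest of the construction is conditional on $\mathcal F$.

*Step 3: a random competitor.* Take $B$ from Lemma 2 and set $\eta=c_0|\mathcal J|/(4(B+1))$. Let $s_1\le1/4$ be an absolute constant fixed in Step 4, and let $\kappa=\kappa(R,s_1)$.

Divide $\mathcal J$ into $M=\lceil6|\mathcal J|/(\kappa\eta)\rceil$ cells of equal length $\ell$, and put $\gamma=1/(4M)$. Then $\gamma$ depends only on $R$, and $\mathcal L$ fills at least half of every cell. We require $\epsilon<\min(\ell,\eta s_1)$.

Independently for each $i$, and for a shift $a_i\in[-2\ell,2\ell]$, make the following draws:

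1. Draw $g_i\sim\mathcal N_B$.
2. Draw $\zeta_i$ uniformly from the part of $\mathcal L$ in the cell containing $v_i+a_i+\eta g_i$.
3. Draw $U_i\sim\tau_{\zeta_i}$.

The mean $\mathrm EU_i$ is continuous in $a_i$ and lies within $\ell+\epsilon<2\ell$ of $v_i+a_i$. So we can choose $a_i$ with $\mathrm EU_i=v_i$. Put $\xi_i=(U_i-v_i)/\eta$. Then $\xi_i-g_i$ is centered, and

$$\xi_i-g_i=\frac{\zeta_i-v_i-\eta g_i}\eta+\frac{U_i-\zeta_i}\eta.$$

The first term is bounded by $3\ell/\eta\le\kappa/2$, so it is $\kappa/2$-subgaussian after centering. The second term, call it $W$, satisfies $|W|\le1/\eta$ and $\mathrm EW^2\le\epsilon^2/\eta^2$. Hence

$$\mathrm Ee^{W^2/t^2}\le1+\epsilon^2e^{1/(\eta t)^2}\quad\text{for every }t>0.$$

Its subgaussian norm thus tends to zero with $\epsilon$. For $\epsilon$ small enough, $\xi_i-g_i$ is $\kappa$-subgaussian.

*Step 4: mixing creates extra entropy.* In this step, $C$ denotes absolute constants. Fix $i$ and $j$ with $2^{-j}\le\eta/2$, and write $D=D_j(\tau_{\zeta_i},\zeta_i)$. Then $4^{-b}\le D\le\epsilon+2^{-j}\le\eta$. By (11),

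$$H([U_i]_j\mid\zeta_i)\ge R_n\,\mathrm E\log\frac D{\rho_{\zeta_i}+2^{1-j}}-C.\tag{15}$$

The density of $\zeta_i$ is at most $2/\eta$, so its differential entropy is at least $\log\eta-1$. Bound the conditional differential entropy of $\zeta_i-[U_i]_j$ given $[U_i]_j$ by its cross entropy with the density proportional to $|y/\eta|^{-3/4}e^{-|y|/\eta}$. Jensen's inequality, applied given $\zeta_i$, yields

$$h(\zeta_i\mid[U_i]_j)\le\log\eta+\tfrac34\,\mathrm E\log(D/\eta)+C.$$

Consequently,

$$I([U_i]_j;\zeta_i)\ge\tfrac34\,\mathrm E\log(\eta/D)-C.\tag{16}$$

Let $\bar\rho=\frac1n\sum_i\mathrm E\rho_{\zeta_i}$. Add (15) and (16), use $R_n\le1/2$, and average over $i$ with Jensen's inequality. This gives

$$\frac1n\sum_iH([U_i]_j)\ge\frac14\log\frac\eta{\epsilon+2^{-j}}+R_n\log\frac\eta{\bar\rho+2^{1-j}}-C.\tag{17}$$

Set $\delta=\bar\rho/(8\eta)$, so that $n^{-1/10}\le\delta\le s_1$ for large $n$. Given $s\in[\delta,s_1]$, choose $j$ with $\eta s\le2^{-j}<2\eta s$. The two denominators on the right of (17) are at most $3\eta s_1$ and $12\eta s$. Thus, if $s_1$ is a small enough absolute constant,

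$$\sum_iH([U_i]_j)\ge m\log(1/s)+7n.\tag{18}$$

*Step 5: fitting the measurements.* Let $\mathcal G$ consist of the vectors $y=(u-v)/\eta$, with $u$ in the support of $U^n$, such that

1. $-\sum_i\log\mathrm P([U_i]_j=[u_i]_j)\ge\sum_iH([U_i]_j)-n$ for all $j\ge0$;
2. $\|\Pi y\|\le n^{1/3}$;
3. $c_w(u)\le V^*-\lambda\bar\rho^2/4$.

In condition 1, only $j\le b$ matters. The summands are nonnegative with second moments $O(b^2)$, so by (F4) it fails with probability $o(1/n)$. Condition 2 also fails with probability $o(1/n)$, because each of the at most $3T$ orthonormal coordinates of $\Pi\xi$ is $2$-subgaussian.

For condition 3, condition on the $\zeta_i$ and let

$$\Sigma=\sum_i\big(w(U_i)-\mathrm E_{\tau_{\zeta_i}}w\big).$$

Every atom of a type has mass at least $1/n$, so $\mathrm E\Sigma^4\le(n+3)(\mathrm E\Sigma^2)^2$. Unless $\Sigma$ vanishes identically, Hölder's inequality and $\mathrm E\Sigma=0$ give

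$$\mathrm P(\Sigma\le0)\ge\frac{(\mathrm E\Sigma^2)^2}{4\,\mathrm E\Sigma^4}.$$

In either case $\mathrm P(\Sigma\le0)\ge1/(4n+12)$. By (F4), $\frac1n\sum_i\rho_{\zeta_i}\ge\bar\rho/2$ except with probability $o(1/n)$. When both events hold, the bound $V(\zeta_i)\le V^*$ gives

$$c_w(U^n)\le V^*-\frac\lambda n\sum_i\rho_{\zeta_i}^2\le V^*-\frac{\lambda\bar\rho^2}4.$$

Hence $\mathrm P(\xi\in\mathcal G)\ge n^{-2}$ for large $n$.

With $s$ and $j$ as in (18), a cube of side $s$ in the variable $y$ allows at most $2^n$ values of $[u]_j$. By condition 1 and (18), each value that occurs in $\mathcal G$ has probability at most $2^{-6n}s^m$. So (3) holds.

Lemma 2, applied to $\tilde A$, gives w.h.p. a point $y\in\mathcal G$ with $\|\tilde Ay\|\le3\delta n$. By (14), the vector $u=v+\eta y$ satisfies

$$\|A(u-\theta\mathbf 1)\|\le n^{3/4}+\tfrac38\bar\rho n+6n^{5/6}<\tfrac12\bar\rho n,$$

because $\bar\rho\ge n^{-o(1)}$. Condition 3 now gives $F(u)<V^*$, which proves (a).

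**Part (b).** W.h.p. $F([\theta]_b\mathbf 1)\le2^{b(\theta+1/2)}+16\le2\cdot2^{b(\theta+1/2)}$. The error vector $y=u-\theta\mathbf 1$ of any minimizer therefore satisfies

$$\frac1n\sum_i2^{by_i}\le2,\qquad\|Ay\|^2\le2^{1-b/2}n^2.$$

Write $y=y_+-y_-$ for its positive and negative parts. The first bound gives $\|y_+\|=O(\sqrt n/b)$. The second bound and (F1) then give $\|Ay_-\|=o(n)$.

For the nonnegative part of the unit sphere, $\mathrm E\max\langle G,z\rangle\le\sqrt{n/2}$. By (F1) and (F2), w.h.p.

$$\|Az\|\ge\big(\sqrt R-\sqrt{1/2}-o(1)\big)\sqrt n\,\|z\|\quad\text{for all }z\ge0.$$

Since $R>1/2$, it follows that $\|y_-\|=o(\sqrt n)$. ∎

## VI. Conclusion

We have determined the least order at which a linear cost with source-independent weights can be universal. At order one, a single Markov prior recovers every bounded stationary ergodic source above its lower information dimension rate. The same guarantee passes to first-order L-MEP and to smoothed versions of arbitrary models. At order zero, the threshold for recovering all constant signals is exactly $1/2$.

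These results concern exact minimizers with noiseless measurements. The source model must fit into the spare digits of one coordinate, so the block lengths required by the proof are very large. The best rate of convergence attainable with fixed first-order weights remains open.

## References

[1] S. Jalali, "Theoretical links between universal and Bayesian compressed sensing algorithms," arXiv:1801.01069, 2018.

[2] S. Jalali and H. V. Poor, "Universal compressed sensing for almost lossless recovery," *IEEE Trans. Inf. Theory*, 63(5), 2017.

[3] S. Jalali and A. Maleki, "New approach to Bayesian high-dimensional linear regression," arXiv:1607.02613.

[4] J. Zhu, D. Baron, and M. F. Duarte, "Recovery from linear measurements with complexity-matching universal signal estimation," *IEEE Trans. Signal Process.*, 63(6), 2015.

[5] S. Jalali, A. Maleki, and R. G. Baraniuk, "Minimum complexity pursuit for universal compressed sensing," *IEEE Trans. Inf. Theory*, 60(4), 2014.

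[6] F. E. Rezagah, S. Jalali, E. Erkip, and H. V. Poor, "Compression-based compressed sensing," *IEEE Trans. Inf. Theory*, 63(10), 2017.

[7] B. C. Geiger and T. Koch, "On the information dimension of stochastic processes," arXiv:1702.00645.

[8] Y. Gutman and A. Śpiewak, "Optimal compressed sensing for mixing stochastic processes," arXiv:2507.23175.

[9] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," arXiv:1903.10603.

[10] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, 37(4), 1991.

[11] P. Turner, R. Meka, and P. Rigollet, "Balancing Gaussian vectors in high dimension," arXiv:1910.13972.

[12] D. J. Altschuler, "Zero-one laws for random feasibility problems," arXiv:2309.13133.

[13] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, 43, 2010.

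[14] O. L. Mangasarian and B. Recht, "Probability of unique integer solution to a system of linear equations," *European J. Oper. Res.*, 214, 2011.

[15] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[16] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, 3(3), 2014.

[17] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2(1), 2009.

[18] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 57(2), 2011.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
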